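# THE LAGRANGIAN LINEAR SEARCH IN THE TWO-STAGE FEASIBLE DIRECTION ALGORITHM: CYCLING, CONVERGENCE AND THE EXPONENT 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Herskovits' variable metric two-stage algorithm deflects a direction $d_0$ into the feasible region by an amount $\rho|d_0|^2$. It accepts a step when the ordinary Lagrangian decreases, with multipliers renewed at each iteration. We ask how large a deflection $\rho|d_0|^\nu$, $\nu>1$, such a search can bear.

The original algorithm can be attracted by a cycle in a linear program with two variables. Consider, however, regular $C^2$ problems with a compact level set and step-lengths at most one, with one additional test for nonconvex constraints. If $\nu\ge 3/2$ and $\rho$ is small, every step decreases a fixed function which the algorithm never evaluates, and all accumulation points are stationary.

The exponent is sharp. For each $1<\nu<3/2$ there is a $C^2$ problem with one linear constraint on which cycles occur for arbitrarily small $\rho$. The convergent range includes exponents below 2. These give superlinear convergence with a straight-line search, under second order assumptions and conditions on the metric and the weights.

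## 1. INTRODUCTION AND PRELIMINARIES

In ref. [1], Herskovits gave a feasible direction algorithm for the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0\;;\quad i=1,\dots,m. \tag{1.1}$$

Its first stage produces a direction $d_0$ and multipliers $\lambda_0$. Its second stage deflects $d_0$ towards the interior. The linear search is then made on the Lagrangian

$$L(\lambda_0,x)=f(x)+\lambda_0^Tg(x),$$

with $\lambda_0$ held fixed and no penalty term.

This choice has a clear advantage. To make the unit step feasible, the deflection $p$ must exceed the effect of the curvature of the constraints, which is of order $|d_0|^2$. If $p=\rho|d_0|^\nu$ with $\nu<2$, it eventually does so whatever the curvature. Such a deflection can turn $d_0$ into an ascent direction of $f$, but it changes the slope of $L$ only by $O(p|d_0|)$.

The difficulty is that a different function is decreased at each iteration. The study of one step suggests that any $\nu>1$ is harmless, whereas a proof based on the descent of $f$ needs $\nu\ge2$. We ask for which exponents the search is in fact globally convergent when $\rho$ is small. **The answer is $\nu\ge3/2$.**

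Later methods of this family use $f$ in the search for problem (1.1). Panier, Tits and Herskovits [2] and Tits et al. [3] take exponents above 2. They avoid the Maratos effect, the rejection of unit steps near a solution, by searching along an arc. Herskovits [4] keeps the exponent 2 and bounds $\rho$ so that $f$ decreases.

Other remedies keep a record of earlier iterates. Bonnans et al. [5] use a nonmonotone search in a feasible method, and Ulbrich [6] places the Lagrangian in a filter. Chamberlain [7] showed that changing the weights of a penalty function can cause cycling in Powell's method. We know of no earlier proof of convergence, valid for directions that may increase $f$, when the ordinary Lagrangian is the only function to be decreased.

Our proof uses a relative of the exact augmented Lagrangians of Fletcher [8] and of Glad and Polak [9], from which we take the idea of a multiplier function. Here the penalty term has the power $3/2$, and the function appears only in the analysis.

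Section 2 states the algorithm. Section 3 gives a counterexample to the global convergence theorem of [1]. Convergence for $\nu\ge3/2$ is proved in section 4, where we also give a rule that adjusts $\rho$ automatically on compact regular feasible regions. Section 5 shows that $3/2$ cannot be lowered, and section 6 treats the final behaviour.

**NOTATIONS**

We write $s(x)=-g(x)$ for the slacks, $S=\operatorname{diag}(s)$, $A=[\nabla g_1,\dots,\nabla g_m]$, $e=(1,\dots,1)^T$ and $u_+=\max(u,0)$. The feasible region is $\Omega$, and $\Omega_a=\{x\in\Omega\,;\,f(x)\le a\}$. The norm $|\cdot|$ is Euclidean.

**DEFINITIONS**

**Definition 1.1 :** A feasible point is *regular* if the gradients of its active constraints are linearly independent.

**Definition 1.2 :** A feasible point is *stationary* if $\nabla f+A\lambda=0$ and $S\lambda=0$ for some $\lambda$. It is a *Kuhn-Tucker point* if also $\lambda\ge0$. It is *strictly complementary* if $\lambda_i\ne0$ for every active constraint.

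## 2. STATEMENT OF THE ALGORITHM

We make the following assumptions.

i) $\Omega_a$ is compact, for a given number $a$.

ii) $f$ and the $g_i$ are $C^2$ in $R^n$.

iii) Every point of $\Omega_a$ is regular.

**The algorithm**

The parameters are $\nu>1$, $\rho_0>0$, $\alpha,c\in(0,1)$, $\omega>1$, and numbers $0<\gamma^k\le\bar\gamma<1$. The symmetric matrices $B^k$ and the weights $r^k$ are arbitrary, subject to

$$\beta_1|y|^2\le y^TB^ky\le\beta_2|y|^2,\qquad \beta_3\le r_i^k\le\beta_4, \tag{2.1}$$

with positive constants $\beta_j$. We omit $k$ within an iteration and put $R=\operatorname{diag}(r)$.

*Step 0.* Take a strictly feasible $x^0\in\Omega_a$ and set $\rho=\rho_0$.

*Step 1.* Solve

$$Bd_0=-(\nabla f+A\lambda_0),\qquad A^Td_0=RS\lambda_0. \tag{2.2}$$

Put $v=|d_0|$ and $\delta=\nabla_xL(\lambda_0,x)=-Bd_0$. Stop if $v=0$.

*Step 2.* With $p=\rho v^\nu$, solve

$$Bd=-(\nabla f+A\lambda),\qquad A^Td=RS\lambda-pe. \tag{2.3}$$

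If the inequality

$$\delta^Td\le\alpha\,\delta^Td_0 \tag{2.4}$$

fails, replace $\rho$ by half the value that gives equality, and recompute $p$, $d$ and $\lambda$.

*Step 3.* Put $\gamma_i=\gamma^k$ if $\lambda_i\ge0$, and $\gamma_i=1$ otherwise. Let $\tau$ be the largest number in $(0,1]$ such that

$$s_i(x+td)\ge\gamma_is_i(x)\;;\quad i=1,\dots,m, \tag{2.5}$$

for all $t\in[0,\tau]$. Take the first $t$ among $\tau,\tau/\omega,\tau/\omega^2,\dots$ for which

$$L(\lambda_0,x+td)\le L(\lambda_0,x)+ct\,\delta^Td, \tag{2.6}$$

$$g_i(x+td)\ge g_i(x)+t\nabla g_i(x)^Td-tp\;;\quad i=1,\dots,m. \tag{2.7}$$

*Step 4.* Replace $x$ by $x^+=x+td$ and return to step 1.

This differs from [1] in three respects: the free exponent $\nu$, the bound $\tau\le1$, and test (2.7). That test holds automatically when $g_i$ is convex. A run that stops does so at a stationary point, so we consider only infinite runs.

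With $W=A^TB^{-1}A+RS$, the two systems give

$$\lambda_0=-W^{-1}A^TB^{-1}\nabla f,\qquad \lambda=\lambda_0+pW^{-1}e,\qquad d=d_0-pB^{-1}AW^{-1}e. \tag{2.8}$$

Hence

$$\nabla f^Td=-d_0^TBd_0-\lambda_0^TRS\lambda_0+p\,e^T\lambda_0 .$$

For example, take $f=x_1^2/2+x_2$, $g=-x_2$ and $B=I$. As $x_2\to0$, this slope tends to $\rho|x_1|^\nu-x_1^2$. If $\nu<2$, there are therefore ascent directions arbitrarily near the solution, however small $\rho$ is.

## 3. A CYCLE IN A LINEAR PROGRAM

In this section $\nu=2$. The constraints are linear and the step to the boundary will be less than one, so our algorithm coincides with that of [1].

**Theorem 3.1.** Given $\rho_0,\alpha,c,\omega$, there are $\kappa>0$, $u>0$ and a constant positive definite $B$ for which the problem

$$\min\ \kappa(x_1+x_2)\quad\text{subject to}\quad -x_1\le0,\quad -x_2\le0$$

has the following property. Let the $\gamma^k$ be small enough and tend to zero. From every strictly feasible $x^0$ near $(0,u)$, with weights that verify (2.1) and $r_i\lambda_{0i}=1$, the even iterates converge to $(0,u)$ and the odd iterates to $(u,0)$.

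**Proof :** Write $\rho=\rho_0$, take $0<\xi<(1-\alpha)/2$, and put

$$B=\begin{pmatrix}1&2\xi\\2\xi&1\end{pmatrix},\qquad u=\frac1{\rho(1-\xi)},\qquad \kappa=\frac{1+2\xi}{1+\xi}\,u .$$

Since $\kappa>u$, the weights $r_i=1/(\kappa-(Bx)_i)$ verify (2.1) near the two points. With them, (2.2) is solved by $d_0=-x$ and $\lambda_0=\kappa e-Bx$. Thus $r_i\lambda_{0i}=1$, and

$$d=-x+\rho|x|^2(I+RSB)^{-1}e .$$

This expression is smooth in a full neighbourhood of $(0,u)$. At $x=(0,y)$ it gives

$$d_1=\rho y^2,\qquad d_2=-y+\rho y^2\bigl(1-(1+2\xi)y/\kappa\bigr).$$

For $y=u$ we get $p=u/(1-\xi)$, $d=(p,-p)$ and $\delta=u(2\xi,1)$. Therefore

$$\frac{\delta^Td}{\delta^Td_0}=\frac{1-2\xi}{1-\xi}>\alpha,\qquad r_2s_2\lambda_2=2p>0,\qquad \frac{x_2}{|d_2|}=1-\xi<1 .$$

Near $(0,u)$, then, $\rho$ is not reduced and $\tau=(1-\gamma)x_2/|d_2|<1$, where $\gamma=\gamma^k$. This step passes (2.6), because $L$ is linear in $x$.

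All the data are symmetric in the two coordinates. One iteration, followed by their exchange, is the smooth map

$$\Phi_\gamma(x)=\bigl(\gamma x_2,\ x_1-(1-\gamma)x_2d_1/d_2\bigr).$$

The first component of $\Phi_0$ vanishes identically. At $(0,y)$ the second equals

$$\frac{y}{1/(\rho y)-1+(1+2\xi)y/\kappa},$$

which has value $u$ and derivative $1-2\xi$ at $y=u$. So $P=(0,u)$ is a fixed point of $\Phi_0$, with eigenvalues $0$ and $1-2\xi$.

In a suitable norm, on a small ball around $P$,

$$\|\Phi_\gamma(x)-P\|\le(1-\xi)\|x-P\|+C\gamma .$$

The ball is invariant for small $\gamma^k$, and $\gamma^k\to0$ gives the result. □

The only stationary point of this problem is the origin. All the assumptions of [1] hold, including its condition (2.6) on the weights. Hence lemma 3.3 and theorem 3.1 of [1] are false as stated. The proof of that lemma takes $x^k$ and $x^{k+1}$ to have the same limit along a subsequence.

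Note that $x+d_0$ is the exact solution at every iteration of the example. The failure is due to the deflection, which the Lagrangian does not control.

## 4. GLOBAL CONVERGENCE THEOREM

In this section $C$ denotes positive constants depending on the problem, the fixed parameters and the bounds (2.1). They never depend on the iterate or on the number $K$ introduced below. The lemmas concern an iteration starting from a strictly feasible $x\in\Omega_a$.

**Lemma 4.1.** There is a bounded Lipschitz map $\mu:R^n\to R^m$ such that

$$v\le C,\qquad |\lambda_0-\mu(x)|\le Cv,\qquad |\lambda-\lambda_0|+|d-d_0|\le Cp. \tag{4.1}$$

**Proof :** At any point of $\Omega_a$, the equality $y^TWy=0$ implies $Ay=0$ and $y_i=0$ for the inactive constraints. Then $y=0$ by iii). By compactness $W^{-1}$ is uniformly bounded, and (2.2), (2.8) give the first and third estimates.

Define $\mu=-(A^TA+S)^{-1}A^T\nabla f$ near $\Omega_a$, where it is $C^1$, and extend it to $R^n$ with a smooth cut-off. By (2.2),

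$$(A^TA+S)(\mu-\lambda_0)=(A^TB-R^{-1}A^T)\,d_0,$$

which gives the second estimate. □

**Lemma 4.2.** There is $\underline\rho>0$ such that step 2 does not reduce $\rho$ when $\rho\le\underline\rho$. Moreover, with a constant that also depends on an upper bound for $\rho$,

$$t\ge C^{-1}\min(1,\,p/v^2). \tag{4.2}$$

**Proof :** We have $\delta^Td_0\le-\beta_1v^2$ and $|\delta^T(d-d_0)|\le C\rho v^{\nu+1}\le C\rho v^2$. This proves the first assertion.

Since $|d|\le Cv$, equation (2.3) gives, for $0\le t\le1$,

$$s_i(x+td)=(1-tr_i\lambda_i)s_i+tp+E_i,\qquad |E_i|\le Ct^2v^2. \tag{4.3}$$

If $t\le p/(Cv^2)$, then $|E_i|\le tp$. So (2.7) holds and $s_i(x+td)\ge(1-tr_i\lambda_i)s_i$. This implies (2.5) if also $t\le(1-\bar\gamma)/C$.

Finally, (2.4) and Taylor's formula give (2.6) for $t\le(1-c)\alpha\beta_1/C$. Backtracking loses at most the factor $\omega$. □

We now define the function that the search decreases. For $K\ge1$ let

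$$\Psi(\mu,s)=\int_0^s(\mu-K\sqrt\sigma)_+\,d\sigma,\qquad V(x)=f(x)-\sum_{i=1}^m\Psi\bigl(\mu_i(x),s_i(x)\bigr). \tag{4.4}$$

When $K\sqrt{s_i}\le\mu_i$, constraint $i$ contributes $\mu_ig_i+\frac23K|g_i|^{3/2}$ to $V$. Since $0\le\Psi\le\mu_+^3/(3K^2)$, we have on $\Omega$

$$f-C/K\le V\le f. \tag{4.5}$$

**Lemma 4.3.** There is $K_0$ such that, if $K\ge K_0$ and $0<p\le v^{3/2}/K$, every step with $0<t\le1$ verifying (2.4) to (2.7) satisfies

$$V(x^+)\le V(x)-\tfrac12c\alpha\beta_1\,tv^2. \tag{4.6}$$

**Proof :** A superscript $+$ denotes values at $x^+$. We have $p\le Cv/K$, and by lemma 4.1

$$|s^+-s|+|\mu^+-\mu|\le Ctv,\qquad |\mu-\lambda|+|\mu^+-\lambda|\le Cv .$$

Let $M$ be a bound, independent of $K$, for the components of $\lambda$, $\mu$ and $\mu^+$ in absolute value.

Conditions (2.4) and (2.6), with $|\lambda-\lambda_0|\le Cp$, give

$$f^+-f\le\lambda^T(s^+-s)-c\alpha\beta_1tv^2+Ctv^2/K .$$

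Therefore

$$V^+-V\le-c\alpha\beta_1tv^2+Ctv^2/K+\sum_i(I_i+J_i), \tag{4.7}$$

where, omitting the index $i$ from now on,

$$I=\int_s^{s^+}\bigl[\lambda-(\mu^+-K\sqrt\sigma)_+\bigr]d\sigma,\qquad J=\Psi(\mu,s)-\Psi(\mu^+,s).$$

Put $\eta=\min(\lambda_+,K\sqrt s)$ and $\Gamma=\eta\lambda_+s$. As $\lambda_+\ge\eta$ and $s\ge\eta^2/K^2$,

$$\eta^4\le K^2\Gamma. \tag{4.8}$$

We shall prove that

$$I+J\le-\tfrac14\beta_3t\,\Gamma+CK^{-1/2}t\,(v^2+\Gamma). \tag{4.9}$$

*a) The term $J$.* Since $\partial\Psi/\partial\mu=\min(s,\mu_+^2/K^2)$, inequality (4.8) gives

$$|J|\le Ctv\,(\eta+Cv)^2/K^2\le Ct\,(v\sqrt\Gamma+v^2)/K .$$

If $\lambda<0$, then $\Gamma=0$, the integrand of $I$ is negative, and $s^+\ge s$ by (2.5). Thus $I\le0$ and (4.9) holds.

Suppose now that $\lambda\ge0$. Put $\theta=tr\lambda$ and $h(\sigma)=\min(\lambda,K\sqrt\sigma)$. Then $I=I'+I''$, with

$$I'=\int_s^{s^+}h(\sigma)\,d\sigma,\qquad I''=\int_s^{s^+}\bigl[(\lambda-K\sqrt\sigma)_+-(\mu^+-K\sqrt\sigma)_+\bigr]d\sigma .$$

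*b) The term $I''$.* Its integrand is at most $Cv$ in absolute value, and vanishes for $\sigma\ge\sigma_0=M^2/K^2$. With $\phi(\sigma)=\min(\sigma_+,\sigma_0)$, it follows that

$$|I''|\le Cv\,|\phi(s^+)-\phi(s)| .$$

By (4.3),

$$|\phi(s^+)-\phi((1-\theta)s)|\le\min(\sigma_0,\,tp+|E|)\le tp+\sqrt{\sigma_0|E|}\le Ctv/K .$$

We also have $0\le\phi(s)-\phi((1-\theta)s)\le\theta\phi(s)$.

The bounds $\phi(s)\le\sigma_0$ and $\phi(s)\le\sqrt{\sigma_0s}$ give $\lambda\phi(s)\le M^2\eta/K^2$. Multiplying by $\lambda\phi(s)\le\lambda s$, we get $\lambda\phi(s)\le M\sqrt\Gamma/K$. Hence

$$|I''|\le Ct\,(v\sqrt\Gamma+v^2)/K .$$

*c) The term $I'$.* Put $b=2tp$. Tests (2.5) and (2.7) give $0<s^+\le s-\theta s+b$. The function $h$ is nondecreasing and concave, with $h(0)=0$ and $h(s)=\eta$.

If $b\le\theta s/2$, the inequality $h(\sigma)\ge\eta\sigma/s$ on $[0,s]$ gives

$$I'\le-\int_{s-\theta s/2}^sh(\sigma)\,d\sigma\le-\theta s\eta/4 .$$

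If $b>\theta s/2$, then

$$I'\le b\,h(s+b)\le b\eta+Kb^{3/2}\le-\theta s\eta/4+\tfrac32b\eta+Kb^{3/2}.$$

In both cases

$$I'\le-\tfrac14\beta_3t\,\Gamma+3tp\eta+K(2tp)^{3/2}. \tag{4.10}$$

The last term is at most $CK^{-1/2}tv^2$, because $t\le1$ and $v^{9/4}\le Cv^2$. The middle term is where the exponent $3/2$ is needed. By (4.8),

$$p\eta\le K^{-1/2}(v^2)^{3/4}\,\Gamma^{1/4}\le K^{-1/2}(v^2+\Gamma).$$

This proves (4.9). Substitution in (4.7) gives (4.6) for large $K$. □

Larger deflections are allowed if no active multiplier vanishes.

**Lemma 4.4.** Suppose that all stationary points in $\Omega_a$ are strictly complementary, and replace $\sqrt\sigma$ by $\sigma$ in (4.4). Then (4.5) remains true, and lemma 4.3 holds for $0<p\le v/K$.

**Proof :** Now $0\le\Psi\le\mu_+^2/(2K)$, which gives (4.5). We repeat the preceding proof with

$$h(\sigma)=\min(\lambda,K\sigma),\qquad \eta=\min(\lambda_+,Ks),\qquad \Gamma=\eta\lambda_+s,\qquad \sigma_0=M/K .$$

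Inequality (4.7) and the sign of $I$ for $\lambda<0$ are unchanged. We have $\partial\Psi/\partial\mu=\min(s,\mu_+/K)$, and $\lambda\phi(s)\le M\eta/K$ for $\lambda\ge0$. Parts a), b) and c) become

$$|J|\le Ctv(\eta+v)/K,\qquad |I''|\le CK^{-1/2}tv(\sqrt\Gamma+v),$$

$$I'\le-\tfrac14\beta_3t\,\Gamma+3tp\eta+K(2tp)^2 .$$

For each constraint, $\max(|\lambda|,s,v)\ge1/C$. Otherwise compactness, (2.2) and (4.1) would give a stationary point with $s_i=\mu_i=0$. Each of the three alternatives implies $\eta^2\le C(K\Gamma+v^2)$. With $p\le v/K$, the estimates above then give (4.9). □

**Theorem 4.1.** Assume i) to iii), and let $\nu\ge3/2$ and $a'<a$. There is $\bar\rho>0$ such that, for $\rho_0\le\bar\rho$, every strictly feasible $x^0\in\Omega_{a'}$, and all sequences verifying (2.1):

a) The iterates remain in $\Omega_a$, $d_0^k\to0$, and every accumulation point is stationary.

b) At most $C\max(\varepsilon^{-2},\rho_0^{-1}\varepsilon^{-\nu})$ iterations have $|d_0^k|\ge\varepsilon$, where $C$ does not depend on $\rho_0$.

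c) If an accumulation point is an isolated stationary point, the whole sequence converges to it and it is a Kuhn-Tucker point.

If all stationary points in $\Omega_a$ are strictly complementary, the same holds for every $\nu>1$.

**Proof :** Take $K\ge K_0$ so large that $f-V\le a-a'$. Since $v$ is bounded, there is $\bar\rho\le\underline\rho$ with $\bar\rho v^\nu\le v^{3/2}/K$. In the strictly complementary case, require instead $\bar\rho v^\nu\le v/K$ and use lemma 4.4.

By induction, (4.6) gives $V(x^k)\le V(x^0)\le a'$, so $x^k\in\Omega_a$ and $\rho=\rho_0$ throughout. Summing (4.6) and using (4.2),

$$\sum_k\min(v_k^2,\ \rho_0v_k^\nu)\le C .$$

This proves b) and $v_k\to0$. By (2.2) and (4.1), every accumulation point $x^*$ is stationary, with multiplier $\mu(x^*)$.

For c) we use the standard argument, as in [2]. Since $|x^{k+1}-x^k|\to0$, the set of accumulation points is connected. Hence $x^k\to x^*$ and $\lambda^k\to\mu(x^*)$. If $\mu_i(x^*)<0$, then $s_i(x^*)=0$. But (2.5) makes the positive sequence $s_i(x^k)$ eventually nondecreasing, a contradiction. □

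The threshold $\bar\rho$ depends on the problem. It can be dispensed with by accumulating the squared steps, as in adaptive gradient methods [10].

**Corollary 4.1.** Let $\Omega$ be compact with all its points regular, assume ii), and let $\nu\ge3/2$. At the end of each iteration, increase $1/\rho$ by $t|d_0|^2$. Then, for every $\rho_0>0$ and every strictly feasible $x^0$, $\rho$ has a positive limit and conclusions a) and c) hold with $\Omega_a=\Omega$.

**Proof :** If $\sum t_kv_k^2$ were infinite, $\rho$ would tend to zero. Lemma 4.3 would then apply to all late iterations and make the sum finite. So the sum is finite.

By lemma 4.2, step 2 reduces $\rho$ only finitely often. Thus $1/\rho$ is bounded, and (4.2) gives $v_k\to0$. The proof ends as before. □

## 5. THE EXPONENT 3/2 CANNOT BE LOWERED

We shall prescribe the iterates first and find the objective function afterwards, a method used for other algorithms by Mascarenhas [11]. It rests on the following case of Whitney's extension theorem [12], in which the second order terms are zero.

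*Let $X\subset R^n$ be compact, $F:X\to R$ and $G:X\to R^n$. Suppose that*

$$Q(x,y)=\frac{|F(y)-F(x)-G(x)^T(y-x)|}{|y-x|^2}+\frac{|G(y)-G(x)|}{|y-x|}$$

*tends to zero uniformly as $|y-x|\to0$, for distinct $x,y\in X$. Then some $f\in C^2(R^n)$ has $f=F$ and $\nabla f=G$ on $X$.*

Let $x=(z,s)\in R^2\times R$, $g(x)=-s$, $B=I$ and $r=1$. Formulae (2.8) become

$$\lambda_0=\frac{\partial_sf}{1+s},\qquad d_0=(-\nabla_zf,\ -s\lambda_0),\qquad d=d_0+\Bigl(0,\ \frac p{1+s}\Bigr). \tag{5.1}$$

In the cycle below, $z$ moves on a circle, quickly while the slack grows and slowly while it shrinks. The deflection then restores exactly the decrease of $f$ due to the motion of $z$.

**Lemma 5.1.** Let $1<\nu<3/2$ and $\rho>0$. For every large integer $N$ there are $N$-periodic sequences $x_k$, $F_k$, $G_k$, and positive numbers $\ell,\varepsilon$ that tend to zero as $N\to\infty$, with the following properties. The constants depend only on $\nu$.

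a) The $N$ points are distinct, $|x_k|\le2\ell$, $s_k>0$ and $|s_{k+1}/s_k-1|\le C\ell$.

b) $|F_k|\le C\varepsilon\ell^2$, $|G_k|\le C\varepsilon\ell$, and $Q\le C\varepsilon$ for any two of the points.

c) $F_{k+1}-F_k=G_k^T(x_{k+1}-x_k)$.

d) If $\nabla f(x_k)=G_k$, then $d=x_{k+1}-x_k$, $\lambda_0>0$ and $0<p\le C\ell v$.

**Proof :** Put $h=2\pi/N$, and define $\ell$, $\varepsilon$ and $P$ by

$$\ell^{2-\nu}=\rho h^{\nu-1},\qquad h=\varepsilon^2\ell,\qquad P=\ell^2h=\rho(\ell h)^\nu .$$

The assumption on $\nu$ says precisely that $0<(\nu-1)/(2-\nu)<1$. Thus both $\ell$ and $\varepsilon$ tend to zero.

*The points.* Let $\varphi(\theta)=\theta+\frac12\sin\theta$ and $w=\varphi'=1+\frac12\cos\theta$. The numbers

$$\kappa_1=\int_0^{2\pi}w^2\,d\theta,\qquad \kappa_2=\int_0^{2\pi}w^\nu\cos\theta\,d\theta$$

are positive. For $\theta_k=kh$ and a parameter $b\in[0,2\kappa_1/\kappa_2]$, set

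$$z_k=\ell\bigl(\cos\varphi(\theta_k),\ \sin\varphi(\theta_k)\bigr),\qquad s_k=\varepsilon\ell^2\exp(b\sin\theta_k).$$

This gives a). Write $\Delta$ for the forward difference. Uniformly in $k$ and $b$,

$$|\Delta z_k|=\ell h\,\bigl(w(\theta_k)+O(h)\bigr),\qquad |\Delta^2z_k|\le C\ell h^2,$$

$$|\Delta s_k|\le C\varepsilon P,\qquad |\Delta^2s_k|\le C\varepsilon Ph .$$

*The gradients.* Consider the equation

$$q=\frac{\rho\,(|\Delta z_k|^2+q^2)^{\nu/2}}{1+s_k}-\Delta s_k,\qquad 0\le q\le\ell h. \tag{5.2}$$

For large $N$, its right side lies between $P/C$ and $CP\le\ell h$. Its Lipschitz constant in $q$, and in $|\Delta z_k|$, is at most $C\rho(\ell h)^{\nu-1}=C\ell$.

By the contraction principle there is a unique solution $q_k$, continuous in $b$. Since $q_k=O(P)=o(\ell h)$,

$$q_k=P\,\bigl(w(\theta_k)^\nu+o(1)\bigr).$$

Replacing $k$ by $k+1$ changes the right side of (5.2) by at most $CPh$. So $|\Delta q_k|\le CPh$.

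Define

$$G_k=\bigl(-\Delta z_k,\ (1+s_k)q_k/s_k\bigr).$$

By (5.1) and (5.2), this gradient gives $\lambda_0=q_k/s_k$, $d_0=(\Delta z_k,-q_k)$ and $d=\Delta x_k$. As $v\ge\ell h/C$ and $p\le CP$, we obtain d). Since $P/(\varepsilon\ell^2)=\varepsilon\ell$, we also have

$$|G_k|\le C\varepsilon\ell,\qquad |\Delta G_k|\le C\varepsilon\ell h. \tag{5.3}$$

*The values.* Using $\Delta s_k/s_k=bh\cos\theta_k+O(h^2)$, we find

$$\sum_{k=0}^{N-1}G_k^T\Delta x_k=P\,\bigl(-\kappa_1+b\kappa_2+o(1)\bigr).$$

For large $N$ this sum has opposite signs at the two ends of the range of $b$. Fix a value of $b$ where it vanishes. Then $F_0=0$ and c) define a periodic sequence, and $|F_k|\le CN\varepsilon\ell^2h\le C\varepsilon\ell^2$.

Finally, let $j$ and $k$ be at cyclic distance $n'$, with $1\le n'\le N/2$. Since $w\ge1/2$, we have $|x_j-x_k|\ge n'\ell h/C$. By (5.3),

$$|G_i-G_k|\le C\varepsilon n'\ell h$$

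for every $i$ on the shorter arc between $k$ and $j$. By c), the quantity $F_j-F_k-G_k^T(x_j-x_k)$ equals, up to sign, the sum of $(G_i-G_k)^T\Delta x_i$ along that arc. Its absolute value is thus at most $C\varepsilon(n'\ell h)^2$. This proves b). □

**Theorem 5.1.** Let $1<\nu<3/2$. There is $f\in C^2(R^3)$, with compact level sets, for which the problem

$$\min f(x)\quad\text{subject to}\quad -x_3\le0$$

has the following property. Take $B=I$, $r=1$, any rational $\rho_0>0$ and any values of the other parameters. Then every neighbourhood of the origin contains a periodic orbit of the algorithm, and no point of this orbit is stationary.

**Proof :** Let $\rho^{(1)},\rho^{(2)},\dots$ contain each positive rational infinitely often. Apply lemma 5.1 to $\rho^{(j)}$, with $N$ so large that $\varepsilon\le1/j$ and $\ell\le4^{-j}/10$. Translate the points by $(4^{-j},0,0)$ and call the resulting set $X_j$.

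Let $X$ be the union of the $X_j$ and the origin, where we put $F=0$ and $G=0$. This set is compact.

The distance from $X_j$ to the origin, and to each later $X_i$, is at least $4^{-j}/2$. By lemma 5.1 b), it follows that $Q\le C/j$ for all pairs in $\{0\}\cup\bigcup_{i\ge j}X_i$. The remaining points of $X$ are isolated and finite in number. Whitney's theorem therefore applies. We modify its function outside the unit ball so that $f(x)=|x|^2$ for $|x|\ge2$.

Take a large $j$ with $\rho^{(j)}=\rho_0$, and a point of $X_j$. We check the steps of the algorithm there.

- Since $\delta=-d_0$ and $|d-d_0|\le C\ell v$, inequality (2.4) holds and $\rho$ is not reduced.
- We have $\lambda>0$ and $s_{k+1}>\bar\gamma s_k$, so $\tau=1$.
- Test (2.7) holds because $g$ is linear.
- By lemma 5.1 c), $L(\lambda_0,x+d)-L(\lambda_0,x)=\delta^Td<c\,\delta^Td$.

The unit step is accepted, and the algorithm runs through $X_j$ indefinitely. These points are interior and $\nabla f\ne0$ at them, so none is stationary. □

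This problem verifies i) to iii) for every $a$, yet it has no threshold $\bar\rho$. Together, theorems 4.1 and 5.1 show that, among exponents $\nu>1$, a small $\rho$ guarantees convergence on every such problem if and only if $\nu\ge3/2$.

## 6. SUPERLINEAR CONVERGENCE AND FINAL REMARKS

It remains to see what is gained by an exponent below 2. Let $x^*$ be a strictly complementary Kuhn-Tucker point, with multiplier $\lambda^*$ and active set $I^*$. Let $T$ be the orthogonal projection on the tangent subspace of the active constraints. Suppose that $H=\nabla^2_{xx}L(\lambda^*,x^*)$ is positive definite on that subspace.

As in [1], let $\gamma^k\to0$, $r_i^k\to1/\lambda_i^*$ for $i\in I^*$, and $r_i^k\to r_m>0$ for the other constraints. Put

$$D=\sum_{i\notin I^*}\frac{\nabla g_i(x^*)\nabla g_i(x^*)^T}{r_m\,s_i(x^*)} .$$

**Theorem 6.1.** Let $\nu<2$, and let a sequence covered by theorem 4.1 or corollary 4.1 converge to $x^*$ under the assumptions above. If

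$$\limsup_{k\to\infty}\ \frac{d^THd}{d^TB^kd}<2(1-c), \tag{6.1}$$

then $t_k\to1$. If moreover

$$T(B^k+D-H)\,d=o(|d|), \tag{6.2}$$

the convergence is Q-superlinear.

**Proof :** Put $y=x-x^*$. From

$$W(\lambda_0-\lambda^*)=-A^TB^{-1}(\nabla f+A\lambda^*)-RS\lambda^*$$

we get $\lambda_0-\lambda^*=O(|y|)$ and $v=O(|y|)$. Since $\rho$ has a positive limit, $v^2=o(p)$ and $p=o(v)$.

For large $k$, then, $|E_i|\le tp$ in (4.3) for all $t\le1$. So (2.7) holds and $s_i(x+td)\ge(1-tr_i\lambda_i)s_i$. Each $r_i\lambda_i$ tends to 1 or to 0, and hence $\tau\to1$.

At $t=\tau$, the left side of (2.6) minus the right side equals

$$\tau\bigl[-(1-c)\,d^TBd+\tfrac12d^THd+o(v^2)\bigr].$$

This is eventually negative by (6.1), so $t=\tau\to1$.

For $i\in I^*$, the second equation of (2.2) gives $\nabla g_i^Td_0=(1+o(1))s_i$. Therefore $(I-T)(y+d_0)=o(|y|)$. Eliminating the inactive multipliers from (2.2) gives

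$$T(B+D)d_0=-THy+o(|y|),$$

so $TH(y+d_0)=o(|y|)$ by (6.2). Positive definiteness on the tangent subspace now yields $y+d_0=o(|y|)$. Since $td=d_0+o(|y|)$, the result follows. □

Condition (6.2) is the one-sided condition of Boggs, Tolle and Wang [13], adapted to the inactive weights. It is stronger than the two-sided condition considered in [1].

Both (6.1) and (6.2) hold if $c<1/2$ and $B^k$ tends to the matrix proposed in [1],

$$Y=H-D+\kappa A(x^*)\operatorname{diag}(\lambda^*)A(x^*)^T,$$

with $r_m$ and then $\kappa$ large enough. Indeed $T(Y+D-H)=0$. Also, $2(1-c)Y-H$ is positive definite on the tangent subspace for large $r_m$, and then on $R^n$ for large $\kappa$.

Thus, for $3/2\le\nu<2$ and under the stated assumptions, the Lagrangian search gives both global and superlinear convergence. It does so along straight lines, without a penalty term, a filter or a second order correction.

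The objective function in theorem 5.1 is nonconvex, and we have shown it only to be $C^2$. We do not know whether convexity or analyticity lowers the critical exponent.
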